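# When Does a Reinforcement Router Commit? Trap-Free Top-$k$ Sampling Requires Gaussian or Log-Gamma Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

ReMix finetunes a Mixture-of-LoRAs router by sampling $k$ of $n$ LoRAs, but serves it with deterministic top-$k$ selection. The existing guarantee for this switch assumes that training has concentrated the router on one subset. We ask whether training ever does so, or whether the router can be trapped in a random state. The answer depends on the noise that generates the samples. Among positive analytic noise densities with two integrable derivatives, the expected loss is free of local minima for every nonconstant set function **if and only if** the noise is Gaussian or log-gamma. This class contains the Gumbel noise implicit in ReMix. Every other density admits stable local minima at which all subsets are unlikely and top-$k$ inference is strictly worse than sampling. We then analyze the RLOO update of ReMix at any depth, with frozen LoRAs and independently adjustable logits. For almost every loss and every initialization, the router becomes deterministic **almost surely**, and the gap between training and inference vanishes.

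## 1 Introduction

Mixture-of-LoRAs models activate a few low-rank adapters per layer. To stop one adapter from dominating, ReMix (Qiu et al., 2026) gives all $k$ active adapters the same constant weight. The loss then depends on the router only through the activated subset. The router is trained by sampling subsets without replacement and applying the REINFORCE leave-one-out (RLOO) estimator. At inference, sampling is replaced by top-$k$ selection.

Qiu et al. justify the replacement by showing that top-$k$ selection returns the optimal subset once that subset is sampled with probability above $1/2$. This hypothesis has two parts: the router has *committed* to a subset, and that subset is good. Even the first part is unclear. For $k=1$, a softmax router can shift probability freely toward a better adapter. For $2\le k\le n-2$, only $n-1$ degrees of freedom control $\binom nk$ probabilities. Making good subsets likelier also makes some bad subsets likelier, so remaining random could be locally optimal. We call such a state a *routing trap*.

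Our main contributions are as follows.

- **A classification of trap-free samplers.** Gaussian and log-gamma noise never create routing traps. Every other regular noise density does, for an open set of losses (Theorem 1).
- **Almost sure commitment.** For almost every loss, the RLOO iterates of a multi-layer ReMix router concentrate on one selection per input, which top-$k$ inference then returns (Theorem 2).
- **Escape from saddles at infinity.** The logits diverge and the gradient noise is discrete and degenerate. We exclude partially committed limits by coupling two training runs, without bounding the iterates or injecting noise.

## 2 Motivation: Routing Traps

In this section, we place the ReMix sampler in the family of noisy top-$k$ routers and determine which members of the family have traps.

### 2.1 Preliminaries: Noisy Top-$k$ Routers

Call a density $f$ on $\mathbb R$ *regular* if it is positive and real-analytic, with $f',f''\in L^1$. Let $\Phi$ be its distribution function. Fix $1\le k<n$. Given logits $\theta\in\mathbb R^n$, the router draws i.i.d. $\xi_i\sim f$ and activates the $k$ indices with the largest $\theta_i+\xi_i$. A subset $I$ has probability
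$$
P_I(\theta)=\int_{\mathbb R}U(x)V'(x)\,dx,\qquad U(x):=\prod_{i\in I}\big(1-\Phi(x-\theta_i)\big),\quad V(x):=\prod_{j\notin I}\Phi(x-\theta_j).\tag{1}
$$
Regularity permits two differentiations in $\theta$ under the integral. For a loss $\mathcal L$ on $k$-subsets, the training objective is
$$
F(\theta):=\sum_{|I|=k}\mathcal L(I)\,P_I(\theta).
$$
It is unchanged when a multiple of $\mathbf 1$ is added to $\theta$. We impose no structure on $\mathcal L$, since the sum of the active adapters passes through all later layers.

A density is *log-gamma* if
$$
f(x)\propto\exp\big(\nu\gamma x-\lambda e^{\gamma x}\big),\qquad \nu,\lambda>0,\quad\gamma\ne0.
$$
The choice $\nu=\lambda=1$, $\gamma=-1$ is the Gumbel density. It yields sampling without replacement from $\operatorname{softmax}(\theta)$ (Yellott, 1977), which is the ReMix sampler.

### 2.2 Theoretical Analysis

Stationarity alone does not imply commitment. Take $n=4$, $k=2$ and $\mathcal L(I)=(1_{1\in I}-1_{2\in I})(1_{3\in I}-1_{4\in I})$. By symmetry, $F$ vanishes whenever $\theta_1=\theta_2$ or $\theta_3=\theta_4$, so the uniform router is stationary. Theorem 1 determines when a random stationary router can be stable.

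**Theorem 1 (trap dichotomy).** *Let $f$ be regular.*

1. *If $f$ is Gaussian or log-gamma, then for all $n,k$ and every nonconstant $\mathcal L$, the objective $F$ has no local minimum.*
2. *Otherwise, for every $\varepsilon>0$ there are $n,k$ and a nonempty open set of losses, each of which has a point $\theta^*$ such that:*
   - *$\nabla F(\theta^*)=0$, and $\nabla^2F(\theta^*)$ is positive definite on $\mathbf 1^\perp$;*
   - *$P_I(\theta^*)<\varepsilon$ for every $I$;*
   - *$\mathcal L(I)>F(\theta^*)$ for every top-$k$ subset $I$ of $\theta^*$.*

Appendix A.1 contains the proof. Logistic, Cauchy and Student noise all fall under the second case. For these laws, gradient flow converges to a trap from an open set of initializations.

The first case follows from an elliptic equation that holds for every loss. For ReMix, it reads
$$
\sum_{i=1}^n e^{-\theta_i}\big(\partial_i^2F-\partial_iF\big)=0.\tag{2}
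$$
At a stationary point, positive curvature in one direction therefore forces negative curvature in another. The second case is the harder one. There we show that the relevant first and second derivatives of $F$ can be prescribed freely by choosing the loss.

## 3 Commitment of ReMix

Theorem 1 leaves two ways for ReMix to stay random. It could converge to a saddle. It could also send some logits to infinity while remaining undecided among the rest. In this section, we exclude both.

### 3.1 Router Architecture: A Tree of Selections

Freeze the LoRAs and represent all possible forward passes by a finite rooted tree. The root draws an input from a fixed distribution with full support. Every other internal node is a router call and has one child per $k$-subset. A leaf $\mathfrak I$ is a *selection* and carries a loss $\mathcal L(\mathfrak I)$.

Each router call has a label $v$ and samples without replacement from $\operatorname{softmax}(\theta_v)$, where $\theta_v\in\mathbb R^n$. Nodes may share a label, provided that no root-to-leaf path meets a label twice. This covers one logit vector per layer, and also logits that depend on the input and on all earlier choices.

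Write $\theta=(\theta_v)_v$, let $P_\theta$ be the law of the leaf, and set $F(\theta):=\sum_{\mathfrak I}\mathcal L(\mathfrak I)P_\theta(\mathfrak I)$.

### 3.2 Finetuning Procedure: RLOO

An *ordered selection* $\omega$ also records the order in which each subset was drawn. Let $Q_\theta(\omega)$ be its probability given the input. Each step draws an input and $M\ge2$ independent ordered selections for it, with average loss $\bar{\mathcal L}$. The update is
$$
\theta_{t+1}=\theta_t-\eta_tK\hat G_t,\qquad
\hat G_t:=\frac1{M-1}\sum_{j=1}^M\big(\mathcal L(\omega_j)-\bar{\mathcal L}\big)\nabla\log Q_{\theta_t}(\omega_j).\tag{3}
$$
Here $\hat G_t$ is the unbiased estimator of $\nabla F(\theta_t)$ used by ReMix (Kool et al., 2019; Qiu et al., 2026), and $K$ is a fixed symmetric positive definite matrix.

Taking $K$ to be the identity trains the logits directly. For linear routers $\theta_v=\boldsymbol P^{(l)}\boldsymbol x_v$ whose inputs $\boldsymbol x_v$ are linearly independent within each layer, stochastic gradient descent on the $\boldsymbol P^{(l)}$ is also of the form (3). In that case $K$ is built from the Gram matrices of the inputs.

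We assume that the step sizes are positive and nonincreasing, with
$$
\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty,\qquad\eta_{t+1}/\eta_t\to1.
$$

### 3.3 Inference Procedure: Top-$k$ Selection

**Theorem 2 (almost sure commitment).** *Fix the labeled tree and the input distribution. For every loss outside a Lebesgue null set, and for every $\theta_0$, the iterates (3) almost surely have the following property. Each input has a selection $\mathfrak I_\infty$ such that*
$$
P_{\theta_t}(\mathfrak I_\infty\mid\text{input})\to1,
$$
*and top-$k$ inference returns $\mathfrak I_\infty$ for all large $t$. In particular, the difference between $F(\theta_t)$ and the average loss of top-$k$ inference tends to zero.*

Appendix A.2 contains the proof. The selection $\mathfrak I_\infty$ may depend on the run. The null set does not depend on $\theta_0$, $K$, $M$ or the step sizes.

The key observation is that a partially committed ReMix router is again a ReMix router on its undecided adapters. Identity (2) therefore continues to supply a direction of negative curvature at infinity.

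## 4 Scope and Limitations

Theorem 2 establishes commitment. It does not assert that the limiting selection is optimal, and it gives no rate. It does not cover jointly trained LoRAs or routers whose inputs are linearly dependent. The traps in Theorem 1 are constructed for sufficiently large $n$, and we do not determine the smallest possible $n$.

## 5 Related Work

The closest convergence result we know for this sampler is that of Gong et al. (2026). They prove an $O(1/\sqrt T)$ stationarity bound for one selection module trained jointly with its predictor, assuming that the iterates stay in a compact set. Their model is more general in its parameterization, but stationarity does not separate committed routers from random ones. For a single softmax with $k=1$, Mei et al. (2023) prove almost sure convergence to the best action. For products of categorical distributions, Kleinberg et al. (2009) combine a zero-trace argument with genericity to show that mixed equilibria of congestion games are unstable. We follow that outline, with (2) replacing multilinearity.

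Two cases of our elliptic identity have classical sources. The Gaussian case is the heat equation combined with scale invariance. The Gumbel case is equivalent to a fact from population genetics: the law of sampling without replacement gives the reversed extinction order in the Wright–Fisher diffusion, and so solves its backward equation. See Baxter et al. (2007, Eq. 45), who attribute the formula to Littler. Gamma ranking models are due to Stern (1990). Gaussian and log-gamma laws also arise as the location families that are one-parameter exponential families (Ferguson, 1962). We are not aware of an earlier characterization through local minima of subset objectives.

Standard saddle-avoidance theorems concern critical points or manifolds at finite distance and assume uniformly exciting noise (Pemantle, 1990; Mertikopoulos et al., 2020). The idea of comparing two runs separated along an unstable direction comes from Jin et al. (2017). In our setting, the two runs cannot share their randomness exactly, because the law of the discrete samples depends on the iterate.

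## 6 Conclusion

Whether a noisy top-$k$ router can be trapped is decided by its noise law, and the only regular trap-free laws are Gaussian and log-gamma. ReMix belongs to this class. In the setting of Section 3, its own gradient noise suffices to make it commit, so that top-$k$ inference eventually evaluates the model that was trained.

## A Theoretical Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 1

The proof uses four lemmata. Write $\rho:=f'/f$.

**Lemma 1 (an elliptic identity).** *Let $(a(t),b(t)):=(\sigma^2,t)$ if $f$ is Gaussian with variance $\sigma^2$, and $(a(t),b(t)):=(e^{\gamma t},\nu\gamma e^{\gamma t})$ if $f$ is log-gamma. Then $\mathcal A:=\sum_i\big(a(\theta_i)\partial_i^2+b(\theta_i)\partial_i\big)$ annihilates every $P_I$.*

*Proof.* The function $c(x):=a(t)\rho(x-t)-b(t)$ does not depend on $t$. It is affine in the Gaussian case and equals $-\lambda\gamma e^{\gamma x}$ in the log-gamma case. Hence $\mathcal A\,\Phi(x-\theta_i)=c(x)\,\partial_x\Phi(x-\theta_i)$.

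The factors in (1) involve distinct logits, so $\mathcal AU=cU'$ and $\mathcal AV=cV'$. Therefore
$$
\mathcal A(UV')=cU'V'+U(cV')'=(cUV')'.
$$
This integrates to zero because $c(x)f(x-t)\to0$ as $x\to\pm\infty$. ∎

For the converse, split $n=Gm$ indices into $G$ groups of size $m\ge2$. Take $\theta$ constant on each group, with distinct values on distinct groups. Define
$$
D_g:=\sum_{i\in g}\partial_i,\qquad\Delta_g:=\sum_{i\in g}\partial_i^2,\qquad W:=\Big\{z\in\mathbb R^G:\sum_gz_g=0\Big\}.
$$
At $\theta$, the following functions of $I$ depend only on the counts $N_g:=|I\cap g|$:
$$
P_I,\qquad D_gP_I\ \ (g<G),\qquad D_gD_hP_I\ \ (g\le h<G),\qquad\Delta_gP_I\ \ (g\le G).\tag{4}
$$
Call $\theta$ *flexible* if these functions are linearly independent on the $k$-subsets that are not top-$k$ subsets of $\theta$.

**Lemma 2 (a rank criterion).** *If $\theta$ is flexible, there is a loss equal to $1$ on all top-$k$ subsets of $\theta$ such that $F(\theta)=0$, $\nabla F(\theta)=0$, and $\nabla^2F(\theta)$ is positive definite on $\mathbf 1^\perp$.*

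*Proof.* On the remaining subsets, let $\mathcal L$ be a linear combination of the functions (4). Their Gram matrix is invertible, so we can arrange that, at $\theta$,
$$
F=0,\qquad D_gF=0,\quad D_gD_hF=\delta_{gh}\quad(g,h<G),\qquad\Delta_gF=G\quad(g\le G).
$$
Translation invariance gives $D_GF=0$ and $D_G^2F=G-1$. The loss is invariant under permutations within groups, so $\nabla F=0$.

By the same symmetry, the Hessian preserves the group-constant vectors, on which it is positive definite modulo $\mathbf 1$. On the zero-sum vectors supported in group $g$, it acts as a scalar $\lambda_g$. Taking the trace of the diagonal block gives $(m-1)\lambda_g+D_g^2F/m=G$. Hence $\lambda_g>0$. ∎

**Lemma 3 (non-logistic noise).** *Let $f$ be regular and neither Gaussian, log-gamma nor logistic. There is a non-integer $\kappa\in(0,3)$ such that a flexible point exists for $G=3$, $k=\lfloor\kappa m\rfloor$ and all large $m$.*

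*Proof.* **Step 1: choice of logits.** Let $w:=\Phi(1-\Phi)/f>0$. Since $1/w$ is the derivative of $\log\frac{\Phi}{1-\Phi}$, it has infinite integral over both half-lines. If $1,w,w'$ were linearly dependent, then $w$ would be affine or of the form $c_0+c_1e^{\gamma x}$. Positivity and the divergent integrals would force $w$ to be constant, making $f$ logistic. So $1,w,w'$ are independent.

Next, $\rho'\not\equiv0$ because $f$ is integrable. If $\rho''=\gamma\rho'$ for a constant $\gamma$, integration shows that $f$ is Gaussian ($\gamma=0$) or log-gamma ($\gamma\ne0$). So $\rho',\rho''$ are independent.

Finitely many nonzero analytic functions on $\mathbb R^3$ are simultaneously nonzero somewhere. We can thus choose $x_1,x_2,x_3$ with $\kappa:=\sum_g(1-\Phi(x_g))\notin\mathbb Z$ and
$$
\det\big[1,\ w(x_g),\ w'(x_g)\big]_{g=1}^3\ne0,\qquad\prod_g\rho'(x_g)\ne0,\qquad\rho'(x_1)\rho''(x_2)\ne\rho'(x_2)\rho''(x_1).\tag{5}
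$$
Give group $g$ the logit $-x_g$.

**Step 2: the limit of (4).** Put
$$
p_g(\tau):=1-\Phi(\tau+x_g),\qquad r(\tau):=\kappa-\sum_gp_g(\tau),\qquad w_\tau(z):=\sum_gw(\tau+x_g)z_g.
$$
We have $r(0)=0$ and $r'>0$. For small $z\in W$, the equation $w_\tau(z)=r(\tau)$ therefore has a unique small solution $\tau(z)$. Set
$$
y_g:=p_g(\tau(z))+w(\tau(z)+x_g)\,z_g\in(0,1),
$$
so that $\sum_gy_g=\kappa$. Consider
$$
\Psi(\tau):=\sum_g\big[y_g\log p_g(\tau)+(1-y_g)\log(1-p_g(\tau))\big],\qquad\Psi'(\tau)=-\sum_g\frac{y_g-p_g(\tau)}{w(\tau+x_g)}.
$$
Then $\Psi'(\tau(z))=-\sum_gz_g=0$. For $z=0$, the unique global maximum of $\Psi$ is at $0$ and is nondegenerate. Also $\Psi\to-\infty$ as $|\tau|\to\infty$, uniformly in small $z$. Hence $\tau(z)$ is the unique global maximizer for all small $z$.

Fix such a $z$, and take $k$-subsets with $N_g/m\to y_g$. For large $m$ they split every group, so they are not top-$k$ subsets.

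Expand the integrand of (1), and its $\theta$-derivatives of order at most two, into $O(m^3)$ products. In each product, all but at most three factors are of the form $p_g$ or $1-p_g$. The exceptional factors have a product with bounded $L^1$ norm. For any $\delta>0$ and large $m$, the other factors have product at most $e^{(1-\delta)m\Psi(\tau)}$. On the other hand, $P_I\ge e^{m(\max\Psi-o(1))}$. So the part of each integral outside any neighborhood of $\tau(z)$ is exponentially small relative to $P_I$.

Near $\tau(z)$, differentiating once in $\theta_i$ multiplies a selected factor by $f/p_g$ and an unselected factor by $-f/(1-p_g)$. Here $f$ is evaluated at $\tau+x_g$. Differentiating twice gives $-\rho$ times the same multipliers. The one factor already differentiated in $V'$ contributes only lower-order terms. At $\tau(z)$,
$$
y_g\frac f{p_g}-(1-y_g)\frac f{1-p_g}=z_g.
$$
It follows that
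$$
\frac{D_gP_I}{mP_I}\to z_g,\qquad\frac{D_gD_hP_I}{m^2P_I}\to z_gz_h,\qquad\frac{\Delta_gP_I}{mP_I}\to-\rho(\tau(z)+x_g)\,z_g.\tag{6}
$$

**Step 3: independence.** It suffices to show that $1$ and the limits (6), indexed as in (4), are linearly independent near $0\in W$. Their evaluation matrix at suitable finitely many points is then invertible, and this persists for large $m$.

In any linear relation, setting $z=0$ removes the constant term. Suppose then that
$$
C(z)+u_{\tau(z)}(z)=0,\qquad u_\tau(z):=\sum_g\big(\alpha_g\rho(\tau+x_g)+\beta_g\big)z_g,
$$
where $C$ is a quadratic form on $W$ and $\beta_3=0$.

For small $\tau\ne0$, the polynomial $C+u_\tau$ vanishes on a segment of the line $w_\tau(z)=r(\tau)$. It is therefore divisible by $w_\tau-r(\tau)$. It has no constant term and $r(\tau)\ne0$, so the quotient is a linear form $\ell_\tau$. Thus
$$
C=w_\tau\ell_\tau,\qquad u_\tau=-r(\tau)\ell_\tau\qquad\text{on }W.
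$$
By the determinant in (5), the forms $w_\tau$ take infinitely many directions. A nonzero quadratic form has at most two linear factors up to scaling. Hence $C=0$, and so $u_\tau=0$ on $W$.

This means that $\alpha_g\rho(\tau+x_g)+\beta_g$ does not depend on $g$. Differentiating once and twice at $\tau=0$ shows that the vector $\alpha_g(\rho'(x_g),\rho''(x_g))$ does not depend on $g$ either. By (5), $\alpha=0$, and then $\beta=0$. ∎

For logistic noise, $w$ is constant and the threshold $\tau(z)$ does not move. We treat this case through an exact formula, known in survey sampling as the Pareto design (Bondesson et al., 2006).

**Lemma 4 (logistic noise).** *If $f$ is logistic, a flexible point exists for $G=5$, $k=4$ and all large $m$.*

*Proof.* **Step 1: a polynomial identity.** After rescaling, $\Phi(x)=1/(1+e^{-x})$. Let $p_i(x):=1-\Phi(x-\theta_i)$. Integrating (1) by parts gives
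$$
P_I=e^{\sum_{i\in I}\theta_i}\,\ell,\qquad\ell:=\sum_{i\in I}\int(1-p_i)\,d\mu,\qquad d\mu:=e^{-kx}\prod_j(1-p_j)\,dx.
$$
Moreover,
$$
\partial_j\int(1-p_i)\,d\mu=-(1+\delta_{ij})\int p_j(1-p_i)\,d\mu.\tag{7}
$$
At a group-constant point, each of $\ell$, $D_g\ell$, $D_gD_h\ell$ and $\Delta_g\ell$ is linear in $N$.

Consider a linear relation among the functions (4), with coefficients $c_0,\beta_g,C_{gh},\alpha_g$ respectively, and set $\beta_5=0$. Dividing by the exponential leaves a polynomial in $N$ of degree at most three. Let $h$ be a group that does not have the largest logit. The polynomial vanishes at $e_h+N'$ for all nonnegative integer vectors $N'$ with sum $3$. These points form a Lagrange interpolation grid for cubics on the hyperplane $\sum_gN_g=4$. So the polynomial vanishes on that hyperplane, and its top homogeneous part vanishes on $W$.

For $z\in W$, let $\psi_z:=\sum_gz_gp_g$. Then $\ell(z)=-\int\psi_z\,d\mu$, which is a nonzero form because the logits are distinct. The cubic part is $\ell(z)\sum C_{gh}z_gz_h$, so $C=0$. By (7), the quadratic part now gives
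$$
\big((\alpha+\beta)\cdot z\big)\ell(z)+2\sum_g\alpha_gz_g\int p_g\psi_z\,d\mu=0\qquad(z\in W).\tag{8}
$$
It suffices to choose logits for which (8), restricted to $\ell(z)=0$, forces $\alpha=0$. Then $\beta=0$ and $c_0=0$ follow.

**Step 2: merging the groups.** Write the logits as $\log(1-s_g)$ and substitute $u=1/(1+e^x)$. Then
$$
p_g=\frac{(1-s_g)u}{1-s_gu},\qquad d\mu=u^3(1-u)^{n-5}\prod_g(1-s_gu)^{-m}\,du.
$$
The operator $S\psi:=\psi/u-\psi'(0)$ satisfies $Sp_g=s_gp_g$. For distinct $s_g$, we may write $\alpha_g=\sum_{j=0}^4a_js_g^j$. It is therefore enough to show that the five quadratic forms
$$
b_j(\psi):=\int\psi\,S^j\psi\,d\mu,\qquad j=0,\dots,4,
$$
are linearly independent on the space
$$
\Big\{\psi=\frac{uR(u)}{\prod_g(1-s_gu)}:\ \deg R\le4,\ \ \psi(1)=0,\ \ \int\psi\,d\mu=0\Big\}.
$$
For fixed $m$, this three-dimensional space and the forms depend continuously on $s$ near $0$, including at coincident $s_g$. So we only need independence at $s=0$.

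**Step 3: orthogonal polynomials.** Let $J_r$ be the monic orthogonal polynomials for the inner product $\langle\cdot,\cdot\rangle$ with weight $u^4(1-u)^{n-4}$ on $[0,1]$. At $s=0$, the space has the basis $\psi_r:=u(1-u)J_r$ for $r=1,2,3$, and $\int\psi_rR\,d\mu=\langle J_r,R\rangle$. If $r+2-j\ge1$, then $S^j\psi_r$ has degree $r+2-j$ and leading coefficient $-1$. Otherwise it is zero.

Suppose $\sum_ja_jb_j=0$. Evaluating at $\psi_r$ yields
$$
\big\langle J_r,\ \big(a_0u(1-u)+a_1(1-u)-a_2\big)J_r\big\rangle=0,\qquad r=1,2,3.
$$
Under $t=nu$, the moments of the normalized weight converge to those of the Laguerre weight $t^4e^{-t}/4!$. The Laguerre three-term recurrence gives
$$
\left(\frac{\langle J_r,(nu)^jJ_r\rangle}{\langle J_r,J_r\rangle}\right)_{j=0,1,2}\longrightarrow\big(1,\ \ 2r+5,\ \ 6r^2+30r+30\big).
$$
The three limiting rows are independent, so $a_0=a_1=a_2=0$ for large $m$.

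Polarizing at $(\psi_1,\psi_2)$ now gives $a_3\langle J_1,J_1\rangle=0$. Polarizing at $(\psi_1,\psi_3)$ then gives $a_4\langle J_1,J_1\rangle=0$. ∎

**Proof of Theorem 1.** In the first case, Lemma 1 shows that $F$ solves a locally uniformly elliptic equation with analytic coefficients and no zeroth-order term. Hence $F$ is analytic. By Hopf's strong maximum principle, it is constant near any local minimum, and thus everywhere. Since $F(t1_I)\to\mathcal L(I)$ as $t\to\infty$, the loss would be constant.

In the second case, Lemma 3 or Lemma 4 gives a flexible point with $m>1/\varepsilon$ and $m\nmid k$. Every $k$-subset then splits some group, so its orbit under permutations within groups has at least $m$ elements. Hence $P_I\le1/m<\varepsilon$. Lemma 2 supplies a loss with the other two properties.

By the implicit function theorem on $\mathbf 1^\perp$, the nondegenerate minimum moves continuously under small changes of the loss. Every top-$k$ subset of a nearby point is a top-$k$ subset of the original point. All three properties therefore persist on an open set of losses. ∎

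### A.2 Proof of Theorem 2

Each $\log Q_\theta(\omega)$ is a finite sum of log-softmax terms, so its gradient and Hessian are bounded uniformly in $\theta$. Consequently, $F$ is bounded and $\nabla F$ is Lipschitz. The probability of each batch in (3) is Lipschitz in $\theta$. For a fixed batch, $\hat G$ is bounded and Lipschitz in $\theta$.

We first describe the limits of one router. A *face* is an ordered partition $(A,B,C)$ of $\{1,\dots,n\}$ in which either $B=\emptyset$ and $|A|=k$, or $|A|<k<|A|+|B|$. Given a zero-sum vector $\varphi\in\mathbb R^B$, the *face router* activates $A$ together with $k-|A|$ indices sampled without replacement from $\operatorname{softmax}(\varphi)$.

A sequence of logits *converges to* $(A,B,C,\varphi)$ if two conditions hold. Its centered restriction to $B$ tends to $\varphi$, and $\theta_i-\theta_j\to+\infty$ whenever $i$ lies in an earlier block than $j$.

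**Lemma 5 (limits of a router).**

1. *Every sequence of logits has a subsequence converging to a face router.*
2. *Along such a subsequence, the subset probabilities and their first two derivatives converge to those of the face router, viewed as functions of the centered restriction to $B$.*
3. *The law of a face router determines $(A,B,C,\varphi)$, and the map from $\varphi$ to the law is an immersion.*

*Proof.* (1) Pass to a subsequence along which all logit differences converge in $[-\infty,\infty]$. Indices whose differences have finite limits form classes, and the classes are totally ordered. Let $B$ be the class occupying both positions $k$ and $k+1$, if there is one, and let $B=\emptyset$ otherwise. The higher and lower classes form $A$ and $C$.

(2) Generate both routers from the same full ranking of the Gumbel-perturbed logits. They agree unless the ranking violates the block order, an event whose probability tends to zero. The difference of their subset probabilities is thus a signed sum of probabilities of violating rankings. The first two derivatives of a ranking probability are bounded by a constant times that probability.

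(3) The blocks consist of the indices with inclusion probability equal to $1$, in $(0,1)$, and equal to $0$. For distinct $i,j\in B$ and the Gumbel density $f$,
$$
\partial_j\Pr[i\in I]=-\int f(x-\varphi_i)f(x-\varphi_j)\,\pi_{ij}(x)\,dx<0,
$$
where $\pi_{ij}(x)$ is the probability that exactly $k-|A|-1$ perturbed logits in $B\setminus\{i,j\}$ exceed $x$. The Jacobian of the inclusion probabilities is symmetric and has zero row sums. It is thus the Laplacian of a complete graph with positive weights, and is positive definite on zero-sum vectors. So the inclusion map is a strictly monotone, hence injective, immersion. ∎

Now assign a face to every label. Call a leaf *live* if it has positive probability under the face routers. Call a label *reached* if it occurs on the path to a live leaf. Let $E$ be the space of logit vectors supported on the blocks $B_v$ of the reached labels, with zero sum on each block.

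The leaf law $P^\varphi$ and its expected loss $F_E(\varphi)$ are functions of $\varphi\in E$. Apply Lemma 5(3) to the conditional law at each node of positive probability. This shows that $P^\varphi$ determines the reached labels, their faces and $\varphi$, and that
$$
\text{the gradients }\nabla P^\varphi(\mathfrak I)\text{, over all leaves }\mathfrak I\text{, span }E.\tag{9}
$$
Call $P^\varphi$ a *critical law* if $\nabla F_E(\varphi)=0$.

**Lemma 6 (generic convergence).** *Outside a null set of losses, the leaf losses are distinct, all critical points of all the functions $F_E$ are nondegenerate, and there are countably many critical laws. For such a loss, $P_{\theta_t}$ almost surely converges to a critical law.*

*Proof.* By (9), the map $(\mathcal L,\varphi)\mapsto\nabla F_E(\varphi)$ is a submersion. Apply Sard's theorem to the projection of its zero set onto the loss. For almost every loss, all critical points are nondegenerate, and hence isolated. There are finitely many assignments of faces, so the first assertion follows.

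For a function that is bounded below with Lipschitz gradient, an iteration (3) with unbiased estimates of bounded variance satisfies $\nabla F(\theta_t)\to0$ almost surely whenever $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ (Bertsekas and Tsitsiklis, 2000, Proposition 3). By Lemma 5, every limit point of $P_{\theta_t}$ is then a critical law.

The sequence $P_{\theta_t}$ is bounded and its increments tend to zero, so its limit set is connected. A nonempty countable connected subset of Euclidean space is a single point. ∎

Fix such a loss, and fix a critical law $P^\varphi$ with $E\ne\{0\}$. For $R>0$, let $U_R$ be the set of all $\theta$ such that:

- the Euclidean projection of $\theta$ onto $E$ is within $1/R$ of $\varphi$;
- at every reached label, logits in earlier blocks exceed those in later blocks by more than $R$.

Each $U_R$ is convex. If $P_{\theta_t}\to P^\varphi$, then Lemma 5, applied to subsequences, shows that $\theta_t$ eventually stays in every $U_R$.

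Extend $\nabla^2F_E(\varphi)$ by zero on $E^\perp$ to a matrix $H$, whose range is $E$. Lemma 5 also gives
$$
\sup_{\theta\in U_R}\|\nabla^2F(\theta)-H\|\to0\qquad(R\to\infty).\tag{10}
$$

Take a reached label $v$ with $B_v\ne\emptyset$. No path meets $v$ twice, so $F_E$ is affine in the law of its face router. Lemma 1 and criticality give
$$
\sum_{i\in B_v}e^{-\varphi_{v,i}}H_{(v,i),(v,i)}=0.
$$
If $H$ were positive semidefinite, these coordinate vectors would lie in $\ker H=E^\perp$. That is impossible because $|B_v|\ge2$. Hence $H$ has a negative eigenvalue.

From now on, use the inner product $\langle d,d'\rangle:=d^\top K^{-1}d'$ and its norm $|\cdot|$. The operator $\Gamma:=-KH$ is self-adjoint and has a positive eigenvalue. Let $\lambda$ be its smallest positive eigenvalue, and let $\Pi$ be the orthogonal projection onto the sum of its positive eigenspaces. Define
$$
V(d):=|\Pi d|-\tfrac12|d|.
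$$
By (10), we can fix $U:=U_{R_0}$ on which $K(\nabla^2F-H)$ has operator norm at most $\lambda/12$. Since $\Pi$ annihilates $\ker H$, the function $V$ is bounded above on $U-U$.

**Lemma 7 (separated runs escape).** *There is a constant $a_*$ with the following property. Suppose that $\eta\ge\eta_T$ and $V(\theta_T-\theta'_T)\ge a_*\eta$. Then two runs of (3) from these points can be coupled so that, with probability at least $1/2$, one of them lies outside $U$ at some time $t\ge T$.*

*Proof.* Couple the two batches maximally at every step. Write $d:=\theta_t-\theta'_t$, and let $\delta$ be its next increment. Expectations below are conditional on the past, and implied constants do not depend on $t,T,\eta$. The batches differ with probability $O(|d|)$, so
$$
|\delta|=O(\eta_t),\qquad\mathbb E|\delta|^2=O(\eta_t^2|d|).\tag{11}
$$
While both runs lie in the convex set $U$, we have $\mathbb E\delta=\eta_t(\Gamma d+e)$ with $|e|\le\lambda|d|/12$.

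If $V(d)>0$, then $|\nabla V(d)|\le3/2$. Since $\langle d,\Gamma d\rangle\le\langle\Pi d,\Gamma\Pi d\rangle$, we also have
$$
\langle\nabla V(d),\Gamma d\rangle=\frac{\langle\Pi d,\Gamma\Pi d\rangle}{|\Pi d|}-\frac{\langle d,\Gamma d\rangle}{2|d|}\ge\frac\lambda2|\Pi d|\ge\frac\lambda4|d|.
$$
Thus $\langle\nabla V(d),\mathbb E\delta\rangle\ge\eta_t\lambda|d|/8$.

Suppose $V(d)\ge a\eta$ for a large constant $a$. Then $|d|\ge2a\eta$ and $|\delta|\le|d|/4$. Along the step, $|\Pi(\cdot)|$ stays above $|d|/4$, so the Hessian of $V$ is $O(1/|d|)$. By Taylor's formula and (11), the increment $\Delta V$ satisfies
$$
\mathbb E\Delta V\ge\frac{\eta_t\lambda|d|}8-O(\eta_t^2)\ge\frac{\eta_t\lambda|d|}{16},\tag{12}
$$
provided that $a$ is large enough.

Use $e^{-x}\le1-x+x^2$ for $|x|\le1$, together with $\eta_t\le\eta$. For a small constant $c>0$, this gives
$$
\mathbb Ee^{-c\Delta V/\eta}\le1-\frac{c\eta_t\lambda|d|}{16\eta}+O\Big(\frac{c^2\eta_t^2|d|}{\eta^2}\Big)\le1.\tag{13}
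$$

Stop when $V<a\eta$ or when one run lies outside $U$. The stopped value of $V$ is bounded above. By (12), its drift before stopping is at least $\lambda a\eta\,\eta_t/8$. Since $\sum_t\eta_t=\infty$, the stopping time is almost surely finite.

By (13), the stopped process $e^{-cV/\eta}$ is a supermartingale. With $a_*:=a+(\log2)/c$, the probability of stopping with $V<a\eta$ is at most $e^{-c(a_*-a)}=1/2$. ∎

**Lemma 8 (RLOO creates the separation).** *There are $\varepsilon_0>0$, $R_1$ and $T_1$ such that a run started in $U_{R_1}$ at any time $T\ge T_1$ leaves $U$ with probability at least $\varepsilon_0$.*

*Proof.* Otherwise, there are points $\theta^{(j)}\in U_j$ and times $T_j\to\infty$ whose exit probabilities tend to zero. Pass to a subsequence along which all logit differences converge in $[-\infty,\infty]$.

Each $Q_\theta(\omega)$ and each $\nabla\log Q_\theta(\omega)$ is a polynomial in softmax probabilities over subsets of indices. They therefore converge, say to $Q(\omega)$ and $s(\omega)$. Call $\omega$ *possible* if $Q(\omega)>0$. Let $\mathcal G$ be the finite set of limiting values of $\hat G$ over batches of possible ordered selections.

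A batch of $M$ identical samples shows that $0\in\mathcal G$. A batch with $M-1$ copies of $\omega$ and one copy of $\omega'$ shows that
$$
\tfrac1M\big(\mathcal L(\omega')-\mathcal L(\omega)\big)\big(s(\omega')-s(\omega)\big)\in\mathcal G.
$$

Consider an input with at least two live leaves. Leaf losses are distinct, so $\operatorname{span}\mathcal G$ contains $s(\omega')-s(\omega)$ whenever $\omega,\omega'$ are possible for this input and lead to different leaves. Comparing through another leaf gives the same conclusion when they lead to the same leaf.

Since $\sum_\omega Q(\omega)s(\omega)=0$, the span contains every possible $s(\omega)$ for this input. By Lemma 5(2), it therefore contains $\nabla P^\varphi(\mathfrak I)$ for every leaf of this input. For an input with a single live leaf, these gradients vanish. So (9) yields $E\subseteq\operatorname{span}\mathcal G$.

The positive eigenspaces of $\Gamma$ lie in $KE$, so some $g_0\in\operatorname{span}\mathcal G$ has $V(Kg_0)>0$. The function $V$ is even, positively homogeneous and Lipschitz. Rounding the coefficients of a large multiple of $g_0$ gives an integer combination $g$ of elements of $\mathcal G$ with $V(Kg)>a_*$. Padding with zeros, write
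$$
g=\sum_{i=1}^N(g_i-g_i'),\qquad g_i,g_i'\in\mathcal G.
$$

Start two independent runs from $\theta^{(j)}$ at time $T_j$. Over $N$ steps they move by $o(1)$. With probability bounded away from zero, they draw batches corresponding to $g_1,\dots,g_N$ and to $g'_1,\dots,g'_N$, respectively. Since $\eta_{t+1}/\eta_t\to1$, their difference is then $-\eta_{T_j}(Kg+o(1))$.

Continue the runs with the coupling of Lemma 7, using $\eta=\eta_{T_j}$. One of them leaves $U$ with probability bounded away from zero. Each has the law of the original run, which contradicts the choice of $\theta^{(j)}$. ∎

**Proof of Theorem 2.** Fix a loss as in Lemma 6 and a critical law $P^\varphi$ with $E\ne\{0\}$. Let $\Omega_S$ be the event that $\theta_t\in U$ for all $t\ge S$.

On the event $P_{\theta_t}\to P^\varphi$, some $\Omega_S$ occurs, and $\theta_T\in U_{R_1}$ for all large $T$. Lemma 8 then gives
$$
\Pr[\Omega_S\mid\theta_0,\dots,\theta_T]\le1-\varepsilon_0\qquad\text{for all large }T.
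$$
By Lévy's zero–one law, this conditional probability tends to $1$ almost surely on $\Omega_S$. Hence convergence to $P^\varphi$ has probability zero.

There are countably many critical laws, so the limit in Lemma 6 almost surely has $E=\{0\}$. Every reached label then has $B_v=\emptyset$, and each input has exactly one live leaf $\mathfrak I_\infty$. Along the path to this leaf, the logits in $A_v$ eventually exceed all the others. Top-$k$ inference therefore returns $\mathfrak I_\infty$ for all large $t$. Both the training objective and the inference loss converge to the average of $\mathcal L(\mathfrak I_\infty)$ over the inputs. ∎
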